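# Sharp Limits of the Goodness-of-fit Test for Over-specified Latent Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster numbers of a latent block model can be tested with the largest singular value of the block-wise standardized data matrix. Watanabe and Suzuki showed that the resulting statistic $T$ has a Tracy–Widom limit at the true cluster numbers, whichever consistent clustering algorithm is used. However, they left open the case of too many clusters. In this study, we determine the range of $T$ in that case for Gaussian $n\times p$ matrices with $n\asymp p$. Over all clusterings that refine the true one, the minimum of $T$ has exact order $-n^{2/21}$ and the maximum has exact order $n^{2/3}$. With one column cluster, we also find the limiting constant of the minimum. Hence no algorithm-independent null distribution exists. We further show that spectral bisection has a phase transition at the aspect ratio $21.9\ldots$, and that an algorithm limited to $n^{1/3-\epsilon}$ matrix–vector products cannot undo a false rejection on pure noise.

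## 1 Introduction

A latent block model (LBM) describes a matrix by $K$ row clusters and $H$ column clusters. To test a hypothetical pair $(K_0,H_0)$, Watanabe and Suzuki [18] cluster the matrix, standardize each estimated block, and rescale the largest squared singular value to obtain a statistic $T$. They prove that $T$ converges in law to the Tracy–Widom distribution $TW_1$ if $(K_0,H_0)=(K,H)$. They also prove that it grows like $n^{5/3}$ if blocks with different means must be merged. An attractive feature of both results is that they do not depend on the details of the clustering algorithm.

The remaining case, in which the model has more clusters than necessary, is set aside in assumption (iv) of [18]. This case arises when one tests the composite hypothesis $K\le K_0,\ H\le H_0$. The sequential procedure of [18] also enters it after a Type I error. The difficulty is that the surplus clusters are fitted to the noise.

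We show how far the theory extends to this case.

1. **Lower extreme.** No refinement of the true clustering makes $T$ smaller than $-Cn^{2/21}$, and an explicit refinement attains this order (Theorems 4.1 and 4.2). For example, for a square noise matrix and $(K_0,H_0)=(2,1)$,
$$n^{-2/21}\min_g T(g)\ \to\ -\Big(\frac{105}{4\pi}\Big)^{2/7}2^{8/21}\approx-2.39\quad\text{in probability}.$$
2. **Upper extreme.** A refinement can make $T$ of order $n^{2/3}$, but no larger (Theorem 4.3). Spectral bisection reaches this order on sufficiently elongated matrices (Theorem 5.1).
3. **Sequential selection.** On pure noise, with any algorithm that uses few matrix–vector products, the procedure at level $\alpha$ reports more than $n^{1/3-\epsilon}$ clusters with probability tending to $\alpha$ (Theorem 5.2).

The exponent $2/21$ comes from the estimated standard deviations. Without them, interlacing would give $T\ge-O_p(1)$. Informally, sorting rows by their norms changes block variances by $n^{-1/2}$. Spreading this change over $\nu$ leading singular vectors lowers each singular value by a fraction $(n\nu)^{-1/2}$. This equals their relative spread $(\nu/n)^{2/3}$ when $\nu=n^{1/7}$, and then $T\approx-\nu^{2/3}$.

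Section 2 gives the setting and Section 3 reviews related work. Section 4 determines the range of $T$, and Section 5 treats concrete algorithms. Sections 6 and 7 discuss and summarize the results.

## 2 Problem setting and statistical model for the over-specified test

Given a clustering $g$ of the rows and columns of $A\in\mathbb R^{n\times p}$, form $\hat Z$ by subtracting from each block its sample mean and dividing by its sample standard deviation. We put $\hat Z=0$ on a block of zero sample variance. The statistic of [18] is
$$T(g)=\frac{\|\hat Z\|^2-a}{b},\qquad a=(\sqrt n+\sqrt p)^2,\qquad b=(\sqrt n+\sqrt p)\Big(\frac1{\sqrt n}+\frac1{\sqrt p}\Big)^{1/3},\tag{1}$$
where $\|\cdot\|$ is the operator norm. The test rejects if $T\ge t(\alpha)$, the upper $\alpha$ quantile of $TW_1$. The sequential procedure tests pairs in increasing order of $K_0+H_0$ and returns the first accepted pair $(\hat K,\hat H)$.

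**Assumptions.**

(i) In the true block $(k,h)$ we have $A_{ij}=B_{kh}+S_{kh}Z_{ij}$, where $S_{kh}>0$ and the $Z_{ij}$ are independent standard normal variables.

(ii) $n/p\to\gamma\in(0,\infty)$.

(iii) $K$ and $H$ are fixed. The true clusters are deterministic, and their proportions have positive limits. The limits for the rows are $\rho_1,\dots,\rho_K$.

(iv) We call $(K_0,H_0)$ *over-specified* if $K_0\ge K$, $H_0\ge H$ and $(K_0,H_0)\ne(K,H)$. This pair is fixed, except in Theorem 5.2.

(v) In place of consistency, we require the clustering to lie in the set $\mathcal R$ of *refinements*. These are the clusterings with $K_0$ row clusters and $H_0$ column clusters, each contained in a true cluster. If $K=H=1$, every clustering is a refinement.

Let $\Pi_1$ and $\Pi_2$ project onto the spans of the row and column cluster indicators of $g$. For $g\in\mathcal R$ the parameters $B$ and $S$ cancel, and on each block $I\times J$,
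$$\hat Z_{IJ}=\frac{Y_{IJ}}{s_{IJ}},\qquad Y=Z-\Pi_1Z\Pi_2,\qquad s_{IJ}^2=\frac{\|Y_{IJ}\|_F^2}{|I||J|}.\tag{2}$$

We write "w.h.p." for "with probability tending to one". The notation $X\prec x$, or $X=O_\prec(x)$, means that $\Pr(|X|>n^\epsilon x)\le n^{-D}$ for all fixed $\epsilon,D>0$ and large $n$, uniformly in the indices involved. The average of $(x_i)$ over $I$ is $\bar x_I$. Constants $c,C>0$ do not depend on $n$.

## 3 Relation to existing works

**Spectral tests for block models.** Tracy–Widom tests for networks are due to Bickel and Sarkar [2] and Lei [9]. The closest work is [18], together with its extension [19], which also excludes over-specification. Later work refines the plug-in analysis [7], treats true and under-specified models for other statistics [8, 13], or avoids clustering by using eigenvalue gaps [20]. Wang and Bickel [17] bound the likelihood gain from over-fitting. We know of no earlier sharp result for the largest standardized residual singular value under over-specification.

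**Inference after clustering.** It is well known that clustering and testing on the same data can invalidate a test [6]. Here we compute the largest possible effect on $T$. Its constant involves optimal scalar quantization [10, 12].

**Borrowed techniques.** We use eigenvalue rigidity [3] and concentration on the orthogonal group [11]. Theorem 5.1 uses the finite-rank resolvent method [1], applied to a perturbation that depends on the noise. Theorem 5.2 uses the observation that adaptive matrix–vector queries leave an unexplored Gaussian corner, which comes from [5, 15].

## 4 Range of the test statistic in the over-specified case

We first record four standard facts.

**(F1) Rigidity.** Let $M=XX^\top$, where $X$ is an $n\times(p-O(1))$ standard Gaussian matrix, and let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. For $j\le\min(n,p)/2$, the eigenvalue $\lambda_j$ lies within $O_\prec(n^{1/3}j^{-1/3})$ of its Marchenko–Pastur quantile [3, Theorem 2.10]. Put $\tau_j=(3\pi j/2)^{2/3}$. Expanding the density at $a$ gives
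$$\frac{a-\lambda_j}{b}=\tau_j+O_\prec(1)\quad(j\le n^{1/5}),\qquad \frac{a-\lambda_j}{b}\ge cj^{2/3}\quad(\text{all }j>n^{1/5},\text{ w.h.p.}).\tag{3}$$

**(F2) Resolvent trace at the edge.** Suppose that $\Delta_j=a-\lambda_j+o_p(n)$ uniformly in $j$. Suppose also that w.h.p. $\Delta_j\ge cn^{1/4}$ for all $j$, and $\Delta_j\ge cbj^{2/3}$ for $j>n^{1/5}$. Then, in probability,
$$\sum_j\Delta_j^{-1}\to\frac{\sqrt\gamma}{1+\sqrt\gamma},\qquad\sum_j\Delta_j^{-2}\to0.\tag{4}$$
Indeed, the indices $j\le\epsilon n$ contribute $O(\epsilon^{1/3})+o(1)$ to the first sum. The Marchenko–Pastur law handles the others, and the limit is its Stieltjes transform at the edge.

**(F3) Concentration.** If $f$ is $\Lambda$-Lipschitz on $SO(N)$ in the Frobenius norm, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cNt^2/\Lambda^2}$ under Haar measure [11, Chapter 5]. Let $X$ be a matrix of norm $O(\sqrt n)$ whose left or right singular vectors are randomly rotated within a subspace of dimension $\asymp n$. We use two consequences.

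- For fixed $F$, the inner product $\langle X,F\rangle$ is centered and sub-Gaussian with parameter $C\|F\|_F$.
- For fixed $I,J$, the quantity $\|X_{IJ}\|_F^2$ is $O(n^{3/2})$-Lipschitz in the rotation, so it lies within $O_p(n)$ of its mean.

**(F4) Block variances.** Put $\psi(r)=r\log(e(n+p)/r)$. This function is increasing on $[1,n+p]$, and there are at most $e^{\psi(r)}$ row or column sets of size $r$. For a fixed block, $\|Y_{IJ}\|_F^2\sim\chi^2_{|I||J|-1}$. Gaussian concentration and a union bound give, w.h.p. for all $I,J$,
$$|s_{IJ}-1|\le C\sqrt{\frac{\psi(|I|\vee|J|)}{|I||J|}}\le C'\sqrt{\frac n{|I||J|}}.\tag{5}$$

Next we define the constant. For $x\sim N(0,1)$, let
$$\kappa_r=1-\min_{c_1,\dots,c_r}\mathbb E\min_i(x-c_i)^2$$
be the variance explained by the best $r$-level quantizer. Thus $\kappa_1=0$ and $\kappa_2=2/\pi$. Put
$$\kappa=\max\Big\{\sum_{k=1}^K\rho_k\kappa_{r_k}:\ r_k\ge1,\ \sum_kr_k=K_0\Big\},\qquad \ell(\kappa)=\Big(\frac{105\pi}{16}\Big)^{2/7}\kappa^{4/7}(1+\sqrt\gamma)^{8/21}.\tag{6}$$

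The next two proofs use the same weights. For a constant $\ell>0$, set
$$L=\ell n^{2/21},\qquad y_j=(L-\tau_j)_+,\qquad d=\frac y{\|y\|_1},\qquad e=\frac y{\|y\|_2},\qquad\delta=n^{-1/14}.$$
The number $\nu$ of nonzero $y_j$ is of order $n^{1/7}$. Moreover $d_1\asymp1/\nu$ and $\|d\|_2\asymp e_1\asymp bL/\sqrt a\asymp\delta$. We have
$$\|y\|_2^2\sim\frac1\pi\int_0^L(L-t)^2\sqrt t\,dt=\frac{16}{105\pi}L^{7/2},\qquad \frac a{b\sqrt p}\sim(1+\sqrt\gamma)^{2/3}n^{1/6}.$$
Therefore, for every $\kappa'>0$,
$$\ell=\ell(\kappa')\quad\Longrightarrow\quad\|y\|_2\sim\frac{a\kappa'}{b\sqrt p}.\tag{7}$$

Write the matrix in (F1) as $M=O\,\mathrm{diag}(\lambda_j)\,O^\top$, with $O$ Haar and independent of the eigenvalues. Give row $i$ the scores
$$\xi_i=\frac{M_{ii}-\operatorname{tr}M/n}{\sqrt{2p}},\qquad\zeta_i=\frac1{\sqrt2}\sum_je_j(nO_{ij}^2-1),\qquad x_i=\frac{\xi_i+\zeta_i}{\sqrt2}.\tag{8}$$
The score $\xi_i$ measures the norm of the row, and $\zeta_i$ measures its weight in the leading singular vectors. Lemma B1 in Appendix B describes their behavior.

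**Theorem 4.1 (Over-specified case, lower bound).** *There is a constant $C$ such that w.h.p.*
$$\min_{g\in\mathcal R}T(g)\ge-Cn^{2/21}.$$
*If $H_0=1$, then $\min_{g\in\mathcal R}T(g)\ge-(\ell(\kappa)+o_p(1))\,n^{2/21}$.*

*Proof.* All estimates below hold w.h.p. simultaneously for all $g\in\mathcal R$. Take $\ell=\ell(\kappa)$ if $H_0=1$, and $\ell=1$ otherwise. Write $Z=U\Sigma V^\top+Z'$, where $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_\nu)$ holds the $\nu$ largest singular values. By (3),
$$\sigma_j=\sqrt a-\frac{b\tau_j}{2\sqrt a}+o(\delta)\qquad(j\le\nu).\tag{9}$$
Let $U_I$ consist of the rows of $U$ in $I$, and put $G_I=U_I^\top U_I$ and $G'_J=V_J^\top V_J$. By Lemma A1 in Appendix A, for all nonempty $I$,
$$\operatorname{tr}G_I\le\frac{C\nu|I|}n,\qquad\|G_I\|\le C\frac{\psi(|I|)+\nu}n,\qquad\Big\|G_I-\frac{|I|}n\mathrm{Id}\Big\|_F\le C\sqrt{\frac{|I|}n}.\tag{10}$$
The same bounds hold for $G'_J$, with $p$ in place of $n$.

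*Step 1: reduction to a weighted trace.* Call a cluster large if it has at least $n^{2/5}$ members, and call a block large if both of its clusters are large. Let $I_0$ and $J_0$ be the unions of the other row and column clusters. On a large block put $w_{IJ}=1/s_{IJ}-1$. By (5), $w_{IJ}=o(1)$, and $|w_{IJ}|$ obeys the bounds in (5).

Let $\tilde Z$ equal $Z_{IJ}/s_{IJ}$ on large blocks and zero elsewhere, and put $\Gamma=U^\top\tilde ZV$. If we set the rows $I_0$ and the columns $J_0$ of $\hat Z$ to zero, we obtain $\tilde Z$ minus a block-constant matrix of rank at most $K_0$. Hence
$$\|\hat Z\|\ge\sigma_{K_0+1}(\tilde Z)\ge\sigma_{K_0+1}(\Gamma).$$
Since $ZV=U\Sigma$ and $U^\top Z=\Sigma V^\top$,
$$\Gamma-\Sigma=\sum_{\rm large}w_{IJ}U_I^\top Z_{IJ}V_J-G_{I_0}\Sigma-\Sigma G'_{J_0}+U_{I_0}^\top Z_{I_0J_0}V_{J_0}.$$
By (10), the last three terms have norm $O(n^{-1/10}\log n)=o(\delta)$. Each term of the sum has norm at most
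$$C\sqrt{\frac n{|I||J|}}\cdot\sqrt n\cdot\frac{\sqrt{|I||J|}\,\log n}n=C\log n.$$
Thus all singular values of $\Gamma$ lie within $C\log n$ of each other. Von Neumann's trace inequality gives
$$\sum_jd_j\Gamma_{jj}\le\sum_jd_j\sigma_j(\Gamma)\le\sigma_{K_0+1}(\Gamma)+CK_0d_1\log n\le\|\hat Z\|+o(\delta).$$

Put $D=\mathrm{diag}(d_1,\dots,d_\nu)$ and $F=UDV^\top$, and define
$$R_{IJ}=\langle Z_{IJ},F_{IJ}\rangle-\sqrt a\,\frac{|I||J|}{np}.$$
The inequality $1/s-1\ge(1-s^2)/2$ shows that
$$\sum_{\rm large}w_{IJ}|I||J|\ge\tfrac12\big(np-Cn^{7/5}-\|Z\|_F^2\big)\ge-C'n^{7/5}.$$
After multiplication by $\sqrt a/(np)$, the right side is $o(\delta)$. We conclude that
$$\|\hat Z\|\ge\sum_jd_j\sigma_j+\sum_{\rm large}w_{IJ}R_{IJ}-o(\delta).\tag{11}$$

*Step 2: the order.* By (9), $\|\Sigma-\sqrt a\,\mathrm{Id}\|=O(\delta)$. Since $\operatorname{tr}D=1$,
$$R_{IJ}=\sqrt a\Big[\operatorname{tr}(G_IDG'_J)-\frac{|I||J|}{np}\Big]+\langle Z'_{IJ},F_{IJ}\rangle+O(\delta).\tag{12}$$
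Expand $G_I$ around $(|I|/n)\mathrm{Id}$ and $G'_J$ around $(|J|/p)\mathrm{Id}$. By the last bound in (10), the bracket is at most $C(\|d\|_2+d_1)\sqrt{|I||J|}/n$ in absolute value. By (5), its contribution to $w_{IJ}R_{IJ}$ is $O(\delta)$.

For the second term, suppose that $|I|\le|J|$; the other case is symmetric. By (10),
$$\|F_{IJ}\|_F^2\le d_1^2\operatorname{tr}(G_I)\|G'_J\|\le C\delta^2|I|\psi(|J|)/n^2.$$
Given $U$, $V$ and the singular values, $Z'$ is rotation invariant on the orthogonal complements of $U$ and $V$. So (F3) and a union bound give $|\langle Z'_{IJ},F_{IJ}\rangle|\le C\sqrt{\psi(|J|)}\,\|F_{IJ}\|_F$ for all such $I,J$. Together with (5),
$$|w_{IJ}\langle Z'_{IJ},F_{IJ}\rangle|\le C\delta\,\frac{|J|}n\log^{3/2}\frac{e(n+p)}{|J|}\le C'\delta.$$
Now (9) and (11) give $\|\hat Z\|\ge\sqrt a-C\delta$, which is the first claim.

*Step 3: the constant.* Let $H_0=1$, so that $J$ contains all columns. Then $G'_J=\mathrm{Id}$, and the second term of (12) vanishes because $Z'V=0$. Use the scores (8) with $M=ZZ^\top$. We have $\max_i|\xi_i|=O(\sqrt{\log n})$, and all row means of $Z$ are $O(\sqrt{\log n/n})$. Hence
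$$w_{IJ}=-\frac{\bar\xi_I}{\sqrt{2p}}+O\Big(\frac{\log n}n\Big),\qquad R_{IJ}=\sqrt{2a}\,\|d\|_2\frac{|I|}n\bar\zeta_I+O(\delta).$$
Here $|I|\,|\bar\zeta_I|/n=O(1)$ by (10). Since $\bar\xi_I\bar\zeta_I\le\bar x_I^2/2$,
$$\sum_{\rm large}w_{IJ}R_{IJ}\ge-\frac{\sqrt a\,\|d\|_2}{2\sqrt p}\sum_I\frac{|I|}n\bar x_I^2-o(\delta).$$

Suppose that true cluster $k$ is split into $r_k$ parts. The sum of $|I|\bar x_I^2$ over these parts is the total sum of squares minus the within-part sum of squares. The latter is at least the optimal $r_k$-level quantization error of the $x_i$. The root mean square quantization error is 1-Lipschitz in the Wasserstein distance $W_2$. Lemma B1(a) therefore gives $\sum_I|I|\bar x_I^2/n\le\kappa+o_p(1)$, uniformly in $g$.

Substituting into (11), and using (7) and (9), we obtain
$$T(g)\ge-\sum_jd_j\tau_j-\frac{a\kappa}{b\sqrt p}\|d\|_2-o_p(L)=-\sum_jd_j(\tau_j+y_j)-o_p(L)=-L-o_p(L).\qquad\square$$

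**Theorem 4.2 (Over-specified case, attainability).** *If $K_0>K$ and $H_0\ge H$, then*
$$\min_{g\in\mathcal R}T(g)\le-(\ell(\kappa)-o_p(1))\,n^{2/21}.$$
*In particular, if $H_0=1$, then $n^{-2/21}\min_{g\in\mathcal R}T(g)\to-\ell(\kappa)$ in probability.*

Transposition covers the case $K_0=K$, $H_0>H$. The minimum thus has exact order $-n^{2/21}$ for every over-specified pair.

*Proof.* Fix $\epsilon\in(0,1)$ and take $\ell=\ell((1-\epsilon)\kappa)$.

*Step 1: construction.* Fix a deterministic refinement of the columns into $H_0$ clusters of size $\asymp n$. Let $E$ be the $p\times H_0$ matrix of their normalized indicators, so that $\Pi_2=EE^\top$. Put $Z_\perp=Z(\mathrm{Id}-\Pi_2)$, and form the scores (8) from $M=Z_\perp Z_\perp^\top$.

Let $(r_k)$ attain the maximum in (6), and let $\eta_i$ be new independent standard normal variables. Split true row cluster $k$ according to the cell of the optimal $r_k$-level quantizer that contains $\sqrt{1-\epsilon}\,x_i+\sqrt\epsilon\,\eta_i$. These labels are independent of the Gaussian matrix $ZE$, and
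$$YY^\top=M+NN^\top,\qquad N=(\mathrm{Id}-\Pi_1)ZE.\tag{13}$$

Let $I$ be the part of cluster $k$ given by a cell with Gaussian probability $\mu$ and centroid $c$. Given $M$, row $i$ of cluster $k$ joins $I$ with probability $\phi(x_i)$. Here $\phi$ has bounded derivatives, and $\mathbb E\phi'(x)=\mathbb E[x\phi(x)]=\sqrt{1-\epsilon}\,\mu c$ for $x\sim N(0,1)$. By Lemma B1(a),
$$|I|/n\to\rho_k\mu,\qquad\bar\xi_I\to c\sqrt{(1-\epsilon)/2}.$$
Since $O_{ij}\prec n^{-1/2}$, Hoeffding's inequality lets us replace $\phi(x_i)$ by $1\{i\in I\}$ in Lemma B1(b), at a cost of $O_\prec(n^{-1/2})$.

Let $\Xi$ be the diagonal matrix equal to $\bar\xi_I$ on each $I$. It has trace zero, and $\sum_I\rho_k\mu c^2=\kappa$. Therefore, uniformly in $j$ and $l\neq j$,
$$(O^\top\Xi O)_{jj}=\frac{(1-\epsilon)\kappa}{\sqrt2}e_j+o_p(\delta),\qquad(O^\top\Xi O)_{jl}\prec n^{-1/2}.\tag{14}$$

*Step 2: the block variances.* We have $\|Y_{IJ}\|_F^2=\|(Z_\perp)_{IJ}\|_F^2+O_p(n)$. A right rotation of $Z_\perp$ within $\ker\Pi_2$ preserves both its law and the labels. Hence (F3) gives
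$$\|(Z_\perp)_{IJ}\|_F^2=\frac{|J|-1}{p-H_0}\sum_{i\in I}M_{ii}+O_p(n),\qquad s_{IJ}^2=1+\sqrt{2/p}\;\bar\xi_I+O_p(1/n).$$
With $W=(\mathrm{Id}+\sqrt{2/p}\,\Xi)^{-1/2}$, it follows that $\|\hat Z-WY\|=O_p(n^{-1/2})$.

Put $z=a-(1-\epsilon)bL$. We show that w.h.p. $\|WY\|^2\le z$, or equivalently
$$M+NN^\top\preceq zW^{-2}.\tag{15}$$

*Step 3: proof of (15).* Write $O^\top(zW^{-2}-M)O=\Delta+\Theta$, where $\Delta=\mathrm{diag}(\Delta_j)$ and $\Theta$ has zero diagonal. By (7) and (14),
$$\Delta_j=z-\lambda_j+by_j+o_p(bL),\qquad\Theta_{jl}\prec1,\qquad\|\Theta\|=O_p(\sqrt n).$$
For $j\le n^{1/5}$, (3) gives $\Delta_j/b=\epsilon L+(\tau_j-L)_++o_p(L)$. For larger $j$ we have $L=o(j^{2/3})$. So w.h.p. $\Delta_j\ge cb(L+j^{2/3})$ for all $j$, and (4) applies.

Consider $\Delta^{-1/2}\Theta\Delta^{-1/2}$. Its submatrix with $j,l>\sqrt n$ has norm $O_p(n^{1/2}/n^{2/3})$. The remaining entries have squared Frobenius norm at most
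$$2\max_{j,l}\Theta_{jl}^2\sum_{j\le\sqrt n}\Delta_j^{-1}\sum_l\Delta_l^{-1}\le Cn^{-1/6}\max_{j,l}\Theta_{jl}^2=o_p(1).$$
Thus $zW^{-2}-M\succeq(1-o_p(1))\,O\Delta O^\top$.

Given $O$, $M$ and the labels, the matrix $N^\top O\Delta^{-1}O^\top N$ has mean at most $(\operatorname{tr}\Delta^{-1})\mathrm{Id}$. Its entries have variance at most $2\operatorname{tr}\Delta^{-2}$. By (4),
$$NN^\top\preceq\Big(\frac{\sqrt\gamma}{1+\sqrt\gamma}+o_p(1)\Big)O\Delta O^\top.$$
The coefficient is less than one, so (15) holds. Hence $T\le-(1-\epsilon)L+o_p(1)$, and letting $\epsilon\downarrow0$ proves the theorem. $\square$

**Theorem 4.3 (Over-specified case, largest value).** *There are constants $c,C>0$ such that w.h.p.*
$$cn^{2/3}\le\max_{g\in\mathcal R}T(g)\le Cn^{2/3}.$$

*Proof.* Let $C_0$ be a large constant. A block with $|I||J|\le C_0n$ satisfies $\|\hat Z_{IJ}\|\le\|\hat Z_{IJ}\|_F\le\sqrt{C_0n}$. Every other block has $s_{IJ}\ge1/2$ by (5), so $\|\hat Z_{IJ}\|\le4\|Z\|$. Summing over the blocks gives $\|\hat Z\|\le C\sqrt n$, which is the upper bound.

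For the lower bound we may assume $K_0>K$. Keep $E$, $M$ and the quantizers from the preceding proof. Let $u$ be the first column of $O$ and $f$ the first column of $ZE$. They are independent, $u$ is uniform on the sphere, and $f$ is standard Gaussian. Split the rows by quantizing $(\sqrt n\,u_i+f_i)/\sqrt2$.

In a cell with centroid $c$, both $\sqrt n\,\bar u_I$ and $\bar f_I$ tend to $c/\sqrt2$. Hence
$$u^\top(\mathrm{Id}-\Pi_1)f=u^\top f-\sum_I|I|\bar u_I\bar f_I=-\sqrt n\,(\kappa/2+o_p(1)).$$
By (13), $\|Y\|^2\ge u^\top YY^\top u\ge a+n(\kappa^2/4+o_p(1))$. All clusters have size $\asymp n$, so $\|\hat Z-Y\|=O_p(1)$ by (5). This gives the lower bound. $\square$

## 5 Behavior of concrete clustering algorithms

In this section $K=H=1$. We write $\lambda_j=\sigma_j^2$ for the eigenvalues of $ZZ^\top$, and put $T^*=(\lambda_1-a)/b$, which converges in law to $TW_1$.

### 5.1 Spectral bisection: a transition in the aspect ratio

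**Theorem 5.1.** *Let $B_{11}=0$ and $(K_0,H_0)=(2,2)$. Split the rows and columns by the signs of the leading left and right singular vectors of $A$. Put*
$$\omega=2+\gamma^{1/2}+\gamma^{-1/2},\qquad\omega_*=\frac{\pi^2-2}{\pi-2}.$$
*If $\omega<\omega_*$, then $T=(\lambda_2-a)/b+o_p(1)$. If $\omega>\omega_*$, that is, if $\max(\gamma,1/\gamma)>21.9\ldots$, then $T\ge cn^{2/3}$ w.h.p.*

*Proof.* Write $Z=\sigma_1uv^\top+Z'$. The labels depend only on $(u,v)$. Given $(u,v)$ and the singular values, $Z'$ is invariant under rotations of $u^\perp$ and $v^\perp$. We have
$$Y=Z'+R,\qquad R=\sigma_1\big(uv^\top-(\Pi_1u)(\Pi_2v)^\top\big)-\Pi_1Z'\Pi_2.$$
By (F3), $\|\Pi_1Z'\Pi_2\|=O_p(1)$ and $\|Z'_{IJ}\|_F^2=|I||J|+O_p(n)$. Since $R$ has rank at most three and norm $O_p(\sqrt n)$, we get $s_{IJ}=1+O_p(1/n)$. So $\|\hat Z-Y\|=O_p(n^{-1/2})$, and it suffices to study $\|Y\|$.

Put $\theta=2/\pi$ and $\beta=\sqrt{\theta(1-\theta)}$. By the law of large numbers, $\|\Pi_1u\|^2\to\theta$. Hence $\Pi_1u=\theta u+\beta u'+o_p(1)$ for a unit vector $u'\perp u$ in $\mathcal U=\mathrm{span}(u,\operatorname{ran}\Pi_1)$. Define $v'$ and $\mathcal V$ in the same way.

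Let $\mathcal H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. For $x>\sigma_2$, let $\mathcal G$ be the compression of $(x-\mathcal H(Z'))^{-1}$ to $\mathcal U\oplus\mathcal V$. Since $\mathcal H(R)$ is supported on this subspace,
$$\|Y\|<x\iff\lambda_{\max}\big(\mathcal G^{1/2}\mathcal H(R)\mathcal G^{1/2}\big)<1.\tag{16}$$

Take $x=\sigma_2+n^{-1/4}$ and $\Delta_j=x^2-\lambda_j$ for $j\ge2$. The vectors $u$ and $v$ are eigenvectors of $\mathcal G$ with eigenvalue $1/x$. On $\mathcal U\cap u^\perp$, the conditional mean of $\mathcal G$ is $\frac x{n-1}\sum_{j\ge2}\Delta_j^{-1}$ times the identity. The transposed formula holds on $\mathcal V\cap v^\perp$, and the cross terms have mean zero. Every entry has conditional variance at most $Cn^{-1}\sum_{j\ge2}\Delta_j^{-2}$.

By (4), up to $o_p(n^{-1/2})$, the matrix $\mathcal G$ is therefore diagonal. It equals $n^{-1/2}$ on $\mathcal U\cap u^\perp$ and $p^{-1/2}$ on $\mathcal V\cap v^\perp$. So the eigenvalue in (16) tends to the norm of
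$$R_0=\begin{pmatrix}1-\theta^2&-\theta\beta\sqrt{\omega_2}\\-\theta\beta\sqrt{\omega_1}&-\beta^2\sqrt{\omega_1\omega_2}\end{pmatrix},\qquad\omega_1=1+\gamma^{-1/2},\quad\omega_2=1+\gamma^{1/2}.$$
Using $\omega_1+\omega_2=\omega_1\omega_2=\omega$, we compute
$$(\det R_0)^2=\beta^4\omega,\qquad\det(\mathrm{Id}-R_0R_0^\top)=\theta^2(2-\theta^2-\beta^2\omega)=\theta^2\beta^2(\omega_*-\omega).$$

If $\omega<\omega_*$, the second determinant is positive and $(\det R_0)^2<2\beta^2<1$. Thus $\|R_0\|<1$, and $\|Y\|<\sigma_2+n^{-1/4}$ w.h.p. The second singular vectors $u_2,v_2$ have projections of size $O_p(n^{-1/2})$ on $\mathcal U,\mathcal V$. So $\|Y\|\ge u_2^\top Yv_2=\sigma_2+O_p(n^{-1/2})$, which proves the first claim.

If $\omega>\omega_*$, then $\|R_0\|>1$. Repeat the computation at $x=(1+\epsilon)\sqrt a$. The Marchenko–Pastur Stieltjes transform is continuous at the edge, so the limit in (16) still exceeds one for small $\epsilon>0$. Hence $\|Y\|\ge(1+\epsilon)\sqrt a$ w.h.p. $\square$

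### 5.2 Algorithms with few matrix–vector products: overshoot of the sequential test

**Theorem 5.2.** *Fix $\epsilon\in(0,1/3)$ and put $q=n^{1/3-\epsilon}$. Suppose that, uniformly over $K_0,H_0\le q$, the algorithm accesses $A$ only through at most $qn^{o(1)}$ products $Av$ or $A^\top u$. The products may be chosen adaptively and at random. Then w.h.p.*
$$T(K_0,H_0)\ge T^*-n^{-\epsilon/2}\quad\text{for all }K_0,H_0\le q.\tag{17}$$
*Consequently, if a procedure that never stops is counted as returning $\infty$,*
$$\Pr\big((\hat K,\hat H)=(1,1)\big)\to1-\alpha,\qquad\Pr\big(\hat K+\hat H>n^{1/3-\epsilon}\big)\to\alpha.$$

This class contains the Largest Gaps algorithm [4], which uses only row and column sums. It also contains Lloyd-type least-squares biclustering with $n^{o(1)}$ iterations from a data-independent start.

*Proof.* We work on the event (5). All other estimates fail with probability at most $n^{-3}$, so a union bound lets us fix $(K_0,H_0)$.

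*Step 1: the unexplored corner.* Giving the algorithm $B_{11}$ and $S_{11}$, we may suppose that it queries $Z$. After it stops, we also query each column cluster indicator. We then query every row and column whose cluster has fewer than $\log^2n$ members. The total number of queries is $O_\prec(q)$.

Let $\mathcal F$ be the transcript, including the random seed. Let $\mathsf P$ and $\mathsf Q$ project onto the orthogonal complements of the left and right query vectors, and put $Z'=\mathsf PZ\mathsf Q$. By induction on the queries, $Z-Z'$ is $\mathcal F$-measurable, and $Z'$ is conditionally standard Gaussian between these subspaces.

Each query removes at most one direction $w$, determined by the past. This multiplies $\|Z'\|^2$ by at least $1-\langle w,u\rangle^2$, where $u$ is the current leading singular vector on that side. That vector is conditionally uniform, so $\langle w,u\rangle^2\prec1/n$. At the end,
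$$\|Z'\|\ge\|Z\|-O_\prec(q/\sqrt n).\tag{18}$$

Let $u,v$ be the leading singular vectors of the final $Z'$, and write $Y=Z'+R$. The matrix $R$ is $\mathcal F$-measurable, with rank $O_\prec(q)$ and norm $O_\prec(\sqrt n)$. Hence $\|R\|_F^2\prec qn$. Since $\Pi_2v=0$, we have $u^\top Yv=\|Z'\|$.

*Step 2: the standardization.* The vectors $u,v$ vanish on clusters with fewer than $\log^2n$ members. We therefore consider only the remaining blocks, on which $s_{IJ}=1+o(1)$ by (5). Put
$$\tilde s_{IJ}^2=\mathbb E[s_{IJ}^2\mid\mathcal F]=\frac{\operatorname{tr}\mathsf P_{II}\operatorname{tr}\mathsf Q_{JJ}+\|R_{IJ}\|_F^2}{|I||J|}.$$
Gaussian concentration gives $|s_{IJ}-\tilde s_{IJ}|\le C\sqrt{\log n/(|I||J|)}$. In particular, $\tilde s_{IJ}=1+o(1)$ and $\|R_{IJ}\|_F^2\le2|I||J|$. Moreover,
$$\sum|I||J|\,|\tilde s_{IJ}^2-1|\le np-\operatorname{tr}\mathsf P\operatorname{tr}\mathsf Q+\|R\|_F^2\prec qn.\tag{19}$$

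For every $\mathcal F$-measurable matrix $\Omega$, the entrywise product $\Omega\circ Y$ satisfies
$$u^\top(\Omega\circ Y)v\prec n^{-3/2}\sum_{i,j}|\Omega_{ij}|+n^{-1}\|\Omega\|_F+n^{-1}\|\Omega\circ R\|_F.\tag{20}$$
To see this, decompose $Y=\|Z'\|uv^\top+Z''+R$. The first term is bounded using $u_i,v_j\prec n^{-1/2}$. The second is bounded by (F3), applied to $\langle Z'',\Omega\circ uv^\top\rangle$. For the third, $u$ and $v$ are conditionally independent and uniform.

Apply (20) with $\Omega=1/\tilde s_{IJ}-1$ on the retained blocks and zero elsewhere. By (19), the result is $O_\prec(q/\sqrt n)$. Next apply (20) to the indicator of each block. This shows that replacing $\tilde s$ by $s$ costs
$$O_\prec\Big(\sum_{I,J}\big(n^{-3/2}\sqrt{|I||J|}+n^{-1}\big)\Big)=O_\prec(q/\sqrt n).$$
Thus $u^\top\hat Zv=\|Z'\|+O_\prec(q/\sqrt n)$. With (18), this gives $T\ge T^*-O_\prec(qn^{-1/3})$, which proves (17).

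Finally, the first test accepts with probability tending to $1-\alpha$ [18, Theorem 4.1]. By (17), all tests with $K_0,H_0\le q$ reject with probability at least $\alpha-o(1)$. These two events are disjoint, so both limits follow. $\square$

The exponent $1/3$ in the number of products cannot be raised in (17). The gap $(\lambda_1-\lambda_2)/b$ converges in law to a positive random variable [16]. So $n^{1/3+\epsilon}$ Lanczos steps from a random start find the leading singular vectors within $n^{-3}$ w.h.p. [14]. All their entries exceed $n^{-2}$ in absolute value w.h.p., so the signs are found exactly. For $\omega<\omega_*$, Theorem 5.1 then gives $T(2,2)=T^*-(\lambda_1-\lambda_2)/b+o_p(1)$.

## 6 Discussion

For a fixed refinement with clusters of size $\asymp n$, the theorem of [18] gives $T\rightsquigarrow TW_1$. Other refinements, computable in polynomial time from the data and the true clusters, send $T$ to $-\infty$ or to $+\infty$. Hence no centering and scaling gives a non-degenerate limit for all refining algorithms.

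A critical value that is valid for all such algorithms under $K\le K_0,\ H\le H_0$ must have order at least $n^{2/3}$, and this order suffices. In the other direction, an unusually small $T$ can reveal over-specification. The strongest possible signal of this kind has order $n^{2/21}$, compared with $n^{5/3}$ for under-specification.

Our results have three limitations. First, the proofs use Gaussian noise. This is a case of the model in [18], so the counterexamples apply to that model, but we have not proved the uniform bounds for other distributions. Second, the constant of the minimum is identified only when there is a single cluster on one side, and the constant of the maximum is not identified. Third, Ward's method, which is used in the experiments of [18], is not covered by Theorem 5.2.

## 7 Conclusion

We determined how the Tracy–Widom statistic for Gaussian latent block models can behave when the cluster numbers are too large. Over all refinements, its extremes have the exact orders $-n^{2/21}$ and $n^{2/3}$. The algorithm-independent null distribution of [18] therefore does not extend beyond the true cluster numbers. Past that point the algorithm matters: spectral bisection can reject a correct model with probability tending to one, and fast iterative algorithms turn one Type I error into polynomially many spurious clusters.

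## Appendix A. Proof of the bounds (10)

**Lemma A1.** *Let $U$ be a uniformly distributed $n\times\nu$ matrix with orthonormal columns, where $\nu\asymp n^{1/7}$. Then w.h.p. (10) holds for all nonempty $I$.*

*Proof.* Write $U=X(X^\top X)^{-1/2}$, where $X$ is standard Gaussian with rows $X_i^\top$. W.h.p. $\|X^\top X/n-\mathrm{Id}\|\le C\sqrt{\nu/n}$ and $\max_i\|X_i\|^2\le2\nu$. This gives the first bound. The second follows from $\Pr(\|X_I\|>\sqrt{|I|}+\sqrt\nu+t)\le e^{-t^2/2}$ and a union bound.

For the third, regard $\Psi_i=X_iX_i^\top-\mathrm{Id}$ as vectors in $\mathbb R^{\nu^2}$. They are independent and centered, and their covariance has norm two. Their empirical second moment matrix differs from this covariance by $O_p(\nu^2/\sqrt n)=o_p(1)$ in Frobenius norm. So w.h.p. the matrix with columns $\Psi_i$ has norm at most $\sqrt{3n}$, and
$$\Big\|\sum_{i\in I}\Psi_i\Big\|_F\le\sqrt{3n|I|}\quad\text{for all }I.$$
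Finally, $\|G_I-X_I^\top X_I/n\|_F\le C\sqrt{\nu/n}\cdot\nu|I|/n=o(\sqrt{|I|/n})$. $\square$

## Appendix B. Proof of the asymptotic behavior of the row scores

**Lemma B1.** *Let $I$ be a deterministic set with $|I|/n\to\rho>0$.*

*(a) The empirical law of $(\xi_i,\zeta_i)_{i\in I}$ converges to $N(0,\mathrm{Id}_2)$ in $W_2$, in probability.*

*(b) Suppose that $\phi,\phi',\phi''$ are bounded, and put*
$$\Phi_{jl}=\sum_{i\in I}\phi(x_i)\Big(O_{ij}O_{il}-\frac{1\{j=l\}}n\Big).$$
*Then $\Phi_{jl}\prec n^{-1/2}$ for $j\ne l$, and $\max_j|\Phi_{jj}-\rho e_j\mathbb E\phi'(x)|=o_p(\delta)$, where $x\sim N(0,1)$.*

*Proof.* Condition on the eigenvalues, and put $f_j=(\lambda_j-\operatorname{tr}M/n)/(n\sqrt p)$. Then
$$\xi_i=\frac1{\sqrt2}\sum_jf_j(nO_{ij}^2-1),\qquad x_i=\sum_j\frac{e_j+f_j}2(nO_{ij}^2-1).$$
We have $\sum_jf_j=0$, and $\max_j|f_j|\le Cn^{-1/2}$ outside an exponentially unlikely event. Also $\|f\|_2\to1$ in probability, because $\operatorname{tr}M^2\sim np(n+p)$. Since $\|e\|_1\le\sqrt\nu$, we have $\langle e,f\rangle\to0$.

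*Expectations.* A row of $O$ has the law of $G/\|G\|$, where $G\sim N(0,\mathrm{Id}_n)$. Replacing $nO_{ij}^2$ by $G_j^2$ changes each score by $O(\sqrt{\nu/n})=o(\delta)$ in $L^4$. After this replacement, Lindeberg's theorem shows that $(\xi_i,\zeta_i)$ tends in law to $N(0,\mathrm{Id}_2)$, and the fourth moments are bounded.

Let $x^G=\frac12\sum_j(e_j+f_j)(G_j^2-1)$. Gaussian integration by parts gives
$$\mathbb E[\phi(x^G)(G_j^2-1)]=(e_j+f_j)\,\mathbb E[G_j^2\phi'(x^G)]=(e_j+f_j)\big(\mathbb E\phi'(x)+o(1)\big).$$
The last step is uniform in $j$, since removing the $j$th summand changes $x^G$ by $O(\delta)$ in $L^2$. Hence $\mathbb E\Phi_{jj}=\rho e_j\mathbb E\phi'(x)+o(\delta)$. For $j\ne l$, changing the sign of column $j$ shows that $\mathbb E\Phi_{jl}=0$.

*Concentration.* In all the formulas, clip the entries of $O$ at $\pm\log n/\sqrt n$. This changes the values only with superpolynomially small probability, and it changes the expectations negligibly. For two orthogonal matrices $O,O'$, the Cauchy–Schwarz inequality in each row gives, after clipping,
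$$\|\xi-\xi'\|_2+\|\zeta-\zeta'\|_2\le C\sqrt n\,\log n\,\|O-O'\|_F.$$
We also have $\sum_iO_{ij}^2O_{il}^2\le\log^4n/n$. It follows that $\Phi_{jl}$ is $C\log^3n$-Lipschitz in $O$. The empirical average of a fixed Lipschitz function of $(\xi_i,\zeta_i)$ is $C\log n$-Lipschitz.

Each of these functions is unchanged when the sign of some column is flipped, so we may take $O$ Haar on $SO(n)$. By (F3), each lies within $O_\prec(n^{-1/2})$ of its expectation. This proves (b), and it proves weak convergence in (a). The bounded fourth moments upgrade the latter to convergence in $W_2$. $\square$

## References

1. F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 111:120–135, 2012.
2. P. J. Bickel and P. Sarkar. Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. B*, 78:253–273, 2016.
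3. A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 19(33), 2014.
4. V. Brault and A. Channarond. Fast and consistent algorithm for the latent block model. arXiv:1610.09005, 2016.
5. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.
6. L. L. Gao, J. Bien, and D. Witten. Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.*, 119:332–342, 2024.
7. J. Hu, D. Chen, and J. Zhu. From simple to composite perturbations: A unified decomposition framework for stochastic block models. arXiv:2604.06445, 2026.
8. J. Jin, Z. T. Ke, S. Luo, and M. Wang. Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.*, 118, 2023.
9. J. Lei. A goodness-of-fit test for stochastic block models. *Ann. Statist.*, 44:401–424, 2016.
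10. S. P. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inform. Theory*, 28:129–137, 1982.
11. E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
12. D. Pollard. Quantization and the method of $k$-means. *IEEE Trans. Inform. Theory*, 28:199–205, 1982.
13. H. Qing. How many asymmetric communities are there in multi-layer directed networks? arXiv:2602.21569, 2026.
14. Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.*, 17:687–706, 1980.
15. M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.
16. A. Soshnikov. A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices. *J. Stat. Phys.*, 108:1033–1056, 2002.
17. Y. X. R. Wang and P. J. Bickel. Likelihood-based model selection for stochastic block models. *Ann. Statist.*, 45:500–528, 2017.
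18. C. Watanabe and T. Suzuki. Goodness-of-fit test for latent block models. arXiv:1906.03886, 2019.
19. C. Watanabe and T. Suzuki. A goodness-of-fit test on the number of biclusters in a relational data matrix. arXiv:2102.11658, 2021.
20. Y. Wu, X. Ding, J. Zhang, W. Lan, and C.-L. Tsai. A spectral inference method for determining the number of communities in networks. arXiv:2603.04315, 2026.
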